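# A short proof of the quasi-clique bounds for covariate-related subnetworks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A large, dense cluster of covariate-related edges in a brain connectome is evidence of a network-level effect. Chen and others (2024) support this principle with two probability bounds. An Erdős–Rényi graph with edge probability $p$ rarely contains a large subgraph of density at least $\gamma>p$, whereas such a subgraph is likely when a large subnetwork has edge probability $q>\gamma$. The usual route to these bounds passes through a Bernstein or Chernoff–Hoeffding inequality, whose proof contains most of the work. We replace that work by one application of the arithmetic–geometric mean inequality and one of Markov's inequality. The resulting proof is self-contained and involves no Taylor estimate, entropy inequality, or optimization. For independent edges, it gives both published bounds with better constants, and it does not require subnetwork sizes to grow faster than the square root of the number of nodes.

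*Keywords:* Arithmetic–geometric mean inequality; Brain connectome; Quasi-clique; Random graph; Tail bound.

## 1. INTRODUCTION

Subnetwork analysis of connectome data asks whether the edges associated with a covariate are scattered over the brain or gathered among a few regions. Chen and others (2024) address this question through the largest $\gamma$-quasi-clique, that is, the largest node set with edge density at least $\gamma$. Their Lemma 2.1 bounds its size under the null and alternative hypotheses. It is the one formal result in the main text of their article and the basis of their test statistic, and it is the result we prove here.

Quasi-cliques in random graphs have been studied by Veremyev and others (2012) and Balister and others (2019), and the related testing problem by Arias-Castro and Verzelen (2014). The standard argument has two steps: (i) bound a binomial tail for one node set; (ii) sum over node sets. The second step is a line of counting. The first is usually delegated to Chernoff (1952), Okamoto (1959), or Hoeffding (1963). The proofs of those inequalities estimate a moment generating function or a relative entropy (see Mulzer, 2018, for a survey). Other proofs avoid these estimates but lose a large constant factor in the exponent (Steinke and Ullman, 2017; Kuszmaul, 2025).

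We shorten the first step. Once edges are coded by signs, the reciprocal of a product of linear factors is, up to a constant, another such product. A single use of the arithmetic–geometric mean (AM–GM) inequality then compares the product with its own expectation.

This has three consequences. First, both bounds have a complete proof in a few lines. Second, both exponents improve, and the null prefactor $2n$ becomes $\min(2n,7)$ for a graph on $n$ nodes. Lastly, the argument allows unequal edge probabilities, and it needs only the explicit size conditions of the published lemma, not its asymptotic ones.

## 2. METHODS

### 2.1. Background: the model and the published bounds

Let $G^\beta$ be a random graph on a set $V$ of $n\ge1$ nodes, with edges present independently. A set $S\subseteq V$ is a *$\gamma$-quasi-clique* if it spans at least $\gamma\binom{|S|}{2}$ edges. Write $|G^\beta[\gamma]|$ for the largest size of such a set.

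Under the null hypothesis $H_{G;0}$, every edge has probability $p$. Under the alternative $H_{G;a}$, there are fixed disjoint sets $V_1,\dots,V_C$, with $C\ge1$, within which the edge probability is raised to $q$. For $t\ge0$, put

$$
a(t)=\frac{t^2/4}{1+t/3},\qquad\text{so that}\qquad a(t)=\left\{\frac4{t^2}+\frac4{3t}\right\}^{-1}\quad\text{for }t>0 .
$$

For $\gamma\in(p,1)$, Lemma 2.1 of Chen and others (2024) makes two assertions.

- Under $H_{G;0}$, if $v_0=\omega(\sqrt n)$ and $a(\gamma-p)\,v_0\ge\log n$, then
$$
\mathbb P(|G^\beta[\gamma]|\ge v_0)\le 2n\exp\{-a(\gamma-p)\,v_0^2\}. \tag{2.1}
$$

- Under $H_{G;a}$, if all subnetworks have size $\omega(\sqrt n)$ and $v_0=c_0\sqrt n\le\min_c|V_c|$ for a constant $c_0>0$, then
$$
\mathbb P(|G^\beta[\gamma]|\ge v_0)\ge 1-\exp\{-a(q-\gamma)\,v_0(v_0-1)\}. \tag{2.2}
$$

The second assertion presupposes $\gamma\le q$. This condition is left implicit in the published statement, which would be false without it (Section S1).

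### 2.2. Probability bounds for the largest quasi-clique

We prove the following stronger statement.

**THEOREM 2.1** Let $G^\beta$ have $n$ nodes and independent edges, and let $0<\gamma<1$ and $v_0>0$.

- Suppose that every edge has probability at most $p$, where $0\le p<\gamma$, and that $(\gamma-p)^2v_0/4\ge\log n$. Then
$$
\mathbb P(|G^\beta[\gamma]|\ge v_0)\le \min(2n,7)\,\exp\{-(\gamma-p)^2v_0^2/4\}. \tag{2.3}
$$

- Suppose that, within a fixed set $V_1$ of at least $v_0$ nodes, every edge has probability at least $q$, where $\gamma\le q\le1$. Then
$$
\mathbb P(|G^\beta[\gamma]|\ge v_0)\ge 1-\exp\{-(q-\gamma)^2v_0(v_0-1)/2\}. \tag{2.4}
$$

Since $a(t)\le t^2/4$, the hypothesis of (2.1) implies that of (2.3), and (2.3) implies (2.1). For the same reason, (2.4) implies (2.2) when $v_0\ge1$. When $v_0<1$, the right-hand side of (2.2) is nonpositive. Theorem 2.1 therefore contains both published bounds.

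The reason behind the theorem is that a set of $k$ nodes has an atypical density with probability exponentially small in $k^2$, while there are at most $n^k/k!$ such sets. Section 2.3 proves the first fact, and Section 2.4 combines the two.

### 2.3. Bounding the edge count of one subnetwork via AM–GM

**LEMMA 2.2** Let $Z=X_1+\dots+X_m$ be a sum of independent $\{0,1\}$-valued variables, and let $0\le t<1$. Each of the events $\{Z\ge\mathbb EZ+tm\}$ and $\{Z\le\mathbb EZ-tm\}$ has probability at most $(1-t^2)^m\le e^{-t^2m}$.

*Proof.* We may assume $m\ge1$. Put $Y_i=2X_i-1$ for the first event and $Y_i=1-2X_i$ for the second. In either case $Y_i=\pm1$, and the event is $\sum_i(Y_i-\mathbb EY_i)\ge2tm$.

Let $U=\prod_i(1+tY_i)>0$. Independence and the identity $(1+tY_i)(1-tY_i)=1-t^2$ give

$$
(1-t^2)^m\,\frac{\mathbb EU}{U}=\prod_{i=1}^m(1+t\,\mathbb EY_i)\prod_{i=1}^m(1-tY_i). \tag{2.5}
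$$

On the event, the $2m$ positive factors on the right have average

$$
1-\frac{t}{2m}\sum_{i=1}^m(Y_i-\mathbb EY_i)\le1-t^2 .
$$

By AM–GM, their product is at most $(1-t^2)^{2m}$. Thus the event forces $U\ge(1-t^2)^{-m}\,\mathbb EU$, which has probability at most $(1-t^2)^m$ by Markov's inequality. ∎

### 2.4. From one subnetwork to the whole graph

*Proof of Theorem 2.1.* For (2.3), put $t=\gamma-p$ and $b=t^2/4$. By Lemma 2.2 with $m=\binom k2$, a given set of $k$ nodes is a $\gamma$-quasi-clique with probability at most $e^{-2bk(k-1)}$. For $k\ge v_0$, the hypothesis gives $n^k\le e^{bk^2}$. Also, $e^{2b}\le e^{1/2}<2$. Hence

$$
\mathbb P(|G^\beta[\gamma]|\ge v_0)
\le\sum_{v_0\le k\le n}\frac{n^k}{k!}\,e^{-2bk^2+2bk}
\le e^{-bv_0^2}\sum_{k=1}^n\frac{2^k}{k!}. \tag{2.6}
$$

The last sum has $n$ terms, each at most $2$, and it is also less than $e^2-1<7$. This proves (2.3).

For (2.4), we may assume $v_0\ge1$, since the bound is otherwise nonpositive. Let $Z$ count the edges within $V_1$, and put $m=\binom{|V_1|}{2}\ge v_0(v_0-1)/2$. If $|G^\beta[\gamma]|<v_0$, then $V_1$ is not a $\gamma$-quasi-clique, so

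$$
Z<\gamma m\le\mathbb EZ-(q-\gamma)m .
$$

By Lemma 2.2, this has probability at most $e^{-(q-\gamma)^2m}$, which proves (2.4). ∎

## 3. COMPARISON WITH EARLIER PROOFS

*The published result.* The main text of Chen and others (2024) contains no proof of their lemma, and we did not have access to their supplementary material. Their bound (2.2) is exactly what Bernstein's inequality gives when each edge variance is bounded by $1$. We compare our argument with the shortest complete proofs we know how to assemble from the literature. Each combines a union bound with one of the first three routes in Table 1, where $D(\gamma\|p)$ denotes the Bernoulli relative entropy.

Table 1. *Steps needed, beyond independence and Markov's inequality, to obtain a tail exponent quadratic in $t=\gamma-p$.*

| Route | Steps |
|---|---|
| Bernstein's inequality or Hoeffding's lemma | Introduce a free parameter; bound the moment generating function by a series or Taylor estimate; tune the parameter |
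| Chernoff's method and its variants (Mulzer, 2018, Sections 3.1–3.3) | Introduce a free parameter; optimize it to reach $D(\gamma\Vert p)$; prove a quadratic lower bound on $D$ |
| Encoding (Morin and others, 2017; Mulzer, 2018, Section 3.4) | Introduce a second distribution; use monotonicity of the likelihood ratio to reach $D(\gamma\Vert p)$; prove a quadratic lower bound on $D$ |
| Lemma 2.2 | Apply AM–GM to (2.5) |

Each earlier route reaches an intermediate function that needs its own estimate. In Lemma 2.2, the quantity $1-t^2$ appears directly as a bound on an average, so that estimate disappears.

*The constant in the exponent.* A cruder tail bound cannot simply be substituted into (2.6). Suppose that the tail bound is $e^{-ct^2m}$ and that $a(t)v_0=\log n$. Matching the coefficient of $v_0^2$ in (2.1) by this calculation requires $ct^2/2\ge2a(t)$, that is, $c\ge1/(1+t/3)$. Lemma 2.2 has $c=1$. The stability argument of Steinke and Ullman (2017), as presented by Mulzer (2018, Theorem 3.3), has $c=1/64$.

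*Attribution.* The union bound in Section 2.4 is the standard first-moment argument; compare Balister and others (2019, Lemma 3). The inequality in Lemma 2.2 is also known. It follows from Theorem 1 of Hoeffding (1963) together with the bound $D(p+t\|p)\ge-\log(1-t^2)$ of Bretagnolle and Huber (1979).

Applying Markov's inequality to a product goes back to Bernstein, and our $U$ is a constant times an exponential of $Z$. Such products represent a gambler's capital in Shafer and Vovk (2001), and the weights $1\pm t$ are familiar from boosting (Freund and Schapire, 1997). Hoeffding also uses AM–GM, in order to replace unequal means by their average.

The step we have not seen elsewhere is the joint application of AM–GM to the $m$ expected factors and the $m$ observed factors in (2.5).

## 4. DISCUSSION

We have derived both quasi-clique bounds of Chen and others (2024) from AM–GM, Markov's inequality, and a union bound. Under the null hypothesis, the result applies from the size $4\log n/(\gamma-p)^2$ onward. Under the alternative, one subnetwork with at least $v_0$ nodes and edge probabilities at least $q\ge\gamma$ suffices for (2.4).

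The constants improve on the published ones but are not optimal. For fixed $0<p<\gamma<1$, the largest quasi-clique under the null hypothesis has size asymptotic to $2\log n/D(\gamma\|p)$ with high probability (Balister and others, 2019). Our result concerns the existence of dense subnetworks. The consistency of the extraction algorithm of Chen and others (2024) is a separate question that we do not address.

## SUPPLEMENTARY MATERIAL

The two remarks below concern the reading of the published statement. The proof of Theorem 2.1 uses neither.

### S1. The condition $\gamma\le q$

Fix $0<p<q<\gamma<1$ and $c_0>0$. Take one subnetwork with $\lfloor n/2\rfloor$ nodes, and put $v_0=c_0\sqrt n$. Every edge has probability at most $q$, so (2.3) applies for large $n$ with $q$ in place of $p$. It gives $\mathbb P(|G^\beta[\gamma]|\ge v_0)\to0$. However, the published lower bound

$$
1-\exp\left\{-\frac{(q-\gamma)^2v_0(v_0-1)/4}{1+(q-\gamma)/3}\right\}
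$$

tends to $1$. The condition $\gamma\le q$ therefore cannot be dropped.

### S2. Graphs with a prescribed density

Equation (2.5) of Chen and others (2024) introduces $p$ and $q$ as realized densities. Both bounds also hold under that reading. Under the alternative, a subnetwork of realized density $q\ge\gamma$ is itself a $\gamma$-quasi-clique, so the probability in (2.4) equals $1$.

Under the null hypothesis, let $G^\beta$ be uniform among graphs with $M=pN$ edges, where $N=\binom n2$. Any $j$ given pairs are all edges with probability $0$ if $j>M$, and otherwise with probability

$$
\prod_{l=0}^{j-1}\frac{M-l}{N-l}\le p^j .
$$

For the upper tail in Lemma 2.2, $U=\prod_i(1-t+2tX_i)$ is a multilinear polynomial in the edge indicators with nonnegative coefficients. Expanding it, as in Chvátal (1979), gives

$$
\mathbb EU\le u:=(1-t+2tp)^m=\prod_{i=1}^m(1+t\,\mathbb EY_i).
$$

Our identity (2.5) holds with $u$ in place of $\mathbb EU$. Hence AM–GM gives $U\ge(1-t^2)^{-m}u$ on the upper-tail event, and Markov's inequality again bounds its probability by $(1-t^2)^m$. The calculation (2.6) is unchanged, so (2.3) follows.
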